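# Balanced Gauged Neural Network: U(1) Can Recall Where Z(2) Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

The U(1) gauged neural network of Fujita and Matsui is compared with its Z(2) counterpart at the same couplings, in equilibrium on periodic three-dimensional lattices of even side. Mean-field theory suggests that the U(1) network is the weaker memory. This order is shown to be reversed when the direct and bypath signals cancel and are weak, namely for $c_1+4c_3=0$ and $0<|c_3|\le c_2/125$. There the Z(2) network recalls at no temperature, while the U(1) network recalls with overlap $1-O(T)$ at all sufficiently low temperatures $T$, uniformly in the size. The ground states of the U(1) network at these couplings are determined exactly. They are crystals of circulating currents, and long-range order of the circulation is proved at low temperatures. Recalling is derived from a sufficient condition, valid for couplings of any sign, that involves only the energy minima of a single cube.

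## 1. Introduction

In a gauged neural network, neurons and synapses both fluctuate, and the energy has a local gauge symmetry. The Z(2) model of Ref. [1] has three couplings: $c_1$ for the direct transfer of a signal along a link, $c_2$ for a closed circuit around a plaquette, and $c_3$ for the transfer along a bypath of three links.

Fujita and Matsui [2] replaced the Z(2) variables by U(1) phases and interpreted the difference between the two models as a quantum effect. From mean-field phase diagrams for both signs of $c_3$, they concluded that this effect weakens learning and recalling. For nonnegative couplings a rigorous comparison points the same way. Ginibre's inequality [3] implies that the averages of Wilson lines and loops in the U(1) model are at most those in the Z(2) model. When the direct and bypath signals compete, that inequality does not apply. Can the U(1) network then recall at couplings where the Z(2) network never does?

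In this paper we show that it can. We consider the *balanced* couplings $c_1+4c_3=0$, for which the four bypaths cancel the direct link whenever the synapses carry no flux. The combination $c_1+4c_3$ already appears in Ref. [1], as the effective coupling at $c_2=\infty$. A Z(2) flux has a finite cost, so for large $c_2$ the neurons remain uncoupled in most places. A U(1) flux can be arbitrarily small. Its cost is quadratic, whereas the energy gained by undoing the cancellation is linear. The U(1) network therefore generates flux by itself, and this flux couples the neurons.

We measure recalling by a spin-glass correlation of the kind proposed for gauge-Higgs theories by Greensite and Matsuyama [4]. The closest rigorous results are those of Abbe, Massoulié, Montanari, Sly and Srivastava [5] and of Garban and Spencer [6]. They treat independent noise on the links, which in the present model is the case $c_2=c_3=0$. For Higgs models without the bypath term, exponential decay of correlations at weak coupling is proved in Refs. [7,8] by expanding around a single vacuum. Frustration caused by $c_2<0$ is studied in Refs. [1,9]. Our problem differs in that the noise is correlated and the number of ground states grows exponentially with the side of the lattice.

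The paper is organized as follows. Sect. 2 defines the model and states the results. Sect. 3 treats the phase structure at balanced couplings. Sect. 4 proves the criterion for recalling. Sect. 5 contains a discussion and open problems.

## 2. Gauge Model and Its Memory

### 2.1 Energy

We work on the torus $(\mathbb Z/L\mathbb Z)^3$ with $L\ge4$ even, and put $N=L^3$. Distances are measured in the maximum norm, between centres of cells. Each site carries a neuron $S_x\in U(1)$. Each oriented link $e=(x\to y)$ carries a synapse $J_e\in U(1)$, which is conjugated when $e$ is reversed. The gauge-invariant angle $\theta_e$ is defined by
$$e^{i\theta_e}=\bar S_yJ_eS_x .$$

Let $\theta_1,\dots,\theta_4$ be the angles met in going around a plaquette $p$. Their sum $F_p\in(-\pi,\pi]$, taken mod $2\pi$, is the flux. It depends only on $J$. The energy of Ref. [2], with the terms drawn in its Fig. 3, is $E=\sum_ph_p$, where
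$$h_p=-c_2\cos F_p-\sum_{i=1}^4\Big[\frac{c_1}{4}\cos\theta_i+c_3\cos(F_p-\theta_i)\Big].\tag{1}$$
The Z(2) model is obtained by restricting $S_x$ and $J_e$ to $\pm1$. We write $P$ and $\langle\cdot\rangle$ for probability and average with the weight $e^{-\beta E}$, $\beta=1/T$. The marginal law of $\theta$ has the same weight.

### 2.2 Learning and Recalling

Let $\langle\cdot\rangle_J$ be the average over neurons at fixed synapses, and put
$$q(x,y)=\Big\langle\,\big|\langle\bar S_yS_x\rangle_J\big|^2\Big\rangle .\tag{2}$$

This quantity describes the following experiment. In *learning*, the neurons are clamped to a pattern $S$ and the synapses reach equilibrium. In *recalling*, the synapses are frozen and a new state $S'$ is drawn from $\langle\cdot\rangle_J$. By gauge invariance, the law of the overlap $N^{-1}\sum_x\bar S_xS'_x$ is the same for every pattern. We may therefore draw $(S,J)$ from $P$. Then $S$ and $S'$ are conditionally independent copies given $J$, so the mean squared modulus of the overlap is $N^{-2}\sum_{x,y}q(x,y)$. We say that the network recalls if this stays away from zero as $L\to\infty$.

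### 2.3 Results

Below, $C,\kappa,\beta_0$ are positive constants that depend only on the couplings and may change from line to line. Our main assumption is
$$c_2>0,\qquad c_1+4c_3=0,\qquad 0<|c_3|\le c_2/125.\tag{3}$$

**Theorem 1.** *Assume (3). The following hold for all even $L\ge4$ and all sites $x,y$.*

*(a) In the Z(2) model, $q(x,y)\le60\,(0.99)^{|x-y|}$ for every $\beta>0$.*

*(b) In the U(1) model, $q(x,y)\ge1-C/\beta$ for every $\beta\ge\beta_0$.*

Sect. 4.5 shows that the balance need only hold to within a small multiple of $T$.

To describe the U(1) state, orient every link from its even site to its odd site. Let $\tau_\mu(x)$ be the sign of $\sin\theta_e$ on the link between $x$ and $x+\mu$, and put $\tau=(\tau_1,\tau_2,\tau_3)$. This vector changes sign under charge conjugation, $\theta\to-\theta$, which is a symmetry of $E$.

**Theorem 2.** *Assume (3) and let $L\ge4$ be even. The U(1) model has exactly $6\cdot2^L-6$ ground states up to gauge transformations, and each carries a nonzero current on every link. For $\beta\ge\beta_0$ and all $x,y$,*
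$$\langle\tau(x)\cdot\tau(y)\rangle\ge1-Ce^{-\kappa\beta}.$$

Theorem 1(b) is a case of a general criterion. For a unit cube $b$ let
$$U_b=\tfrac12\sum_{p\subset b}h_p-\text{const},\qquad\min U_b=0 .$$
This is a function of twelve angles, and $E=\sum_bU_b+\text{const}$. Let $\mathcal M$ be its set of minimizers. We call the couplings *regular* if

- (R1) the Hessian of $U_b$ is positive definite at every point of $\mathcal M$, so that $\mathcal M$ is finite;
- (R2) no two points of $\mathcal M$ have the same six fluxes.

**Theorem 3.** *Let the couplings of the U(1) model be regular, and let $L\ge4$ be even. For $\beta\ge\beta_0$ and all $x\ne y$,*
$$1-C/\beta\le q(x,y)\le1-\kappa/\beta .$$

For example, all couplings with $c_1>0$ and $c_2,c_3\ge0$ are regular, with $\mathcal M=\{0\}$.

## 3. Phase Structure

### 3.1 Chessboard Estimate

Reflections in planes of sites preserve $E$ and the even-to-odd orientation. They fix the link variables lying in the planes. Given those variables, the two halves of the torus are independent, because no plaquette crosses a plane. Hence the law of $\theta$ is reflection positive in both models, whatever the signs of the couplings.

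We identify all cubes with each other by these reflections. For an event $\mathcal A$ concerning one cube, put
$$z(\mathcal A)=P(\mathcal A\text{ occurs on every cube})^{1/N}.$$
The chessboard estimate [10] states that, for events $\mathcal A_b$ on distinct cubes,
$$P\Big(\bigcap_b\mathcal A_b\Big)\le\prod_bz(\mathcal A_b).\tag{4}$$

In the U(1) model, put $d_b=\sqrt\beta\,\operatorname{dist}(\theta|_b,\mathcal M)$, with the Euclidean distance on the torus of twelve angles.

**Lemma 1.** *Assume (R1). For $\beta\ge1$, $r>0$ and every set $\mathcal B$ of cubes,*
$$P(d_b>r\text{ for all }b\in\mathcal B)\le(Ce^{-\kappa r^2})^{|\mathcal B|}.$$

*Proof.* By (R1) and compactness, $\kappa d_b^2\le\beta U_b\le Cd_b^2$. Reflecting one minimizer gives a configuration with all $U_b=0$. Keeping each angle within $\beta^{-1/2}$ of this configuration shows that
$$\int e^{-\beta\sum_bU_b}\,d\theta\ge(\kappa\beta^{-1/2})^{3N}.$$

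Let $\mathcal V$ be the finite set of angles that occur in minimizers. If $d_b>r$ on every cube, then
$$\beta\sum_bU_b\ge\kappa r^2N+\kappa\beta\sum_e\operatorname{dist}(\theta_e,\mathcal V)^2 .$$
The integral over this event is therefore at most $e^{-\kappa r^2N}(C\beta^{-1/2})^{3N}$. Now apply (4). ∎

The substitution $J\to-J$ reverses the signs of $c_1$ and $c_3$, and leaves $q$ and $\tau(x)\cdot\tau(y)$ unchanged. After rescaling $\beta$, we may thus replace (3) by
$$c_2=1,\qquad c_3=a,\qquad c_1=-4a,\qquad0<a\le1/125,$$
and we do so for the rest of Sect. 3. With $W_p=\sum_i\sin\theta_i$ and $\Gamma_p=\sum_i\cos\theta_i$, Eq. (1) becomes
$$h_p+1=(1-\cos F_p)(1+a\Gamma_p)-aW_p\sin F_p.\tag{5}$$

### 3.2 Z(2) Model

We prove Theorem 1(a). Put $D=|x-y|$, which we may assume to be positive. Call a plaquette frustrated if $F_p=\pi$, and let $N_e$ be the number of frustrated plaquettes containing $e$. At fixed $J$, the neurons form an Ising model with couplings
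$$K_e=\beta\,[c_1+c_3(4-2N_e)]J_e=-2\beta aN_eJ_e.\tag{6}$$

**(I) The case $\beta\le3/(1-2a)$.** Here $|K_e|\le8\beta a\le8/41$. The modulus of an Ising correlation is at most the correlation with couplings $|K_e|$ [3]. The latter is at most the sum of $\prod_e\tanh|K_e|$ over self-avoiding paths between the two sites [11]. Hence
$$|\langle S_xS_y\rangle_J|\le\sum_{k\ge D}6\cdot5^{k-1}(8/41)^k\le50\,(40/41)^D .$$

**(II) The case $\beta\ge3/(1-2a)$.** By (5), $h_p+1$ vanishes on an unfrustrated plaquette. On a frustrated one $\Gamma_p=\pm2$, so $h_p+1\ge2-4a$. Put $t=e^{-\beta(2-4a)}\le e^{-6}$.

Fix a flux pattern on a cube with $j$ frustrated faces. Its reflections determine all fluxes and frustrate $jN/2$ plaquettes. The configurations with prescribed fluxes, if there are any, form a coset of the group of flux-free configurations. So the pattern has $z\le t^{j/2}$.

Call a cube bad if it has a frustrated face. Since $j$ is even, (4) shows that $k$ given cubes are all bad with probability at most $\delta^k$, where
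$$\delta=15t+15t^2+t^3<0.0373 .$$

By (6), $\langle S_xS_y\rangle_J=0$ unless $x$ and $y$ are joined by links of bad cubes. This requires a sequence of $D$ distinct bad cubes, the first containing $x$ and each touching the next. Such a sequence exists with probability at most $8\cdot26^{D-1}\delta^D\le(0.97)^D$.

Since $q\le\langle|\langle S_xS_y\rangle_J|\rangle$, the two cases prove Theorem 1(a). ∎

### 3.3 Ground States of the U(1) Model

Let $\alpha$ maximize
$$g(\alpha)=4\sin\alpha\cos^2\alpha\,(2a-\sin\alpha)$$
on $[0,\pi/2]$. The choice $\sin\alpha=a$ shows that the maximum is at least $4a^2(1-a^2)$, so it is attained in the interior.

For each of the six non-constant vectors $\tau\in\{\pm1\}^3$, define a configuration on the cube, in the even-to-odd orientation, by
$$\theta_e^\tau=\tau_\mu\Big(\frac\pi2+\alpha\Big)\quad\text{on the four links of direction }\mu.\tag{7}$$

**Lemma 2.** *The set $\mathcal M$ consists of the six configurations $\theta^\tau$, and the couplings are regular.*

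*Proof.* On a face put $s=\sin(F/2)$ and $\psi_i=\theta_i-F/2$. By (5), $h=-1-2G$, where
$$G=as\cos(F/2)\,W-(1+a\Gamma)s^2=as\sum_i\sin\psi_i-s^2.\tag{8}$$
We must maximize the sum $\mathcal G$ of $G$ over the six faces.

*Step 1: the candidates.* Call a face with directions $\mu,\nu$ active if $\tau_\mu\ne\tau_\nu$. Four faces are active, and every link lies in at least one of them.

On an active face of $\theta^\tau$, all four $\theta_i$ equal $\sigma(\pi/2+\alpha)$ for one sign $\sigma$, and $G=g(\alpha)$. The gradient of $G$ vanishes there, because $G$ is symmetric in its arguments and $g'(\alpha)=0$. On an inactive face the $\theta_i$ alternate in sign. Then $s=W=0$, and both $G$ and its gradient vanish. Thus $\theta^\tau$ is a critical point of $\mathcal G$, and it satisfies
$$\mathcal G\ge16a^2(1-a^2).\tag{9}$$

*Step 2: localization.* Consider any configuration satisfying (9). Put
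$$\chi^2=\sum_e\cos^2\theta_e,\qquad\Delta=64-\sum_pW_p^2 .$$
At a vertex, let $u_1,u_2,u_3$ be the sines of the three outgoing angles. On a face, write $s_i=\sin\theta_i$. Then
$$\Delta=4\chi^2+2\sum_{\text{vertices}}(1+u_1u_2+u_2u_3+u_3u_1)+\sum_{\text{faces}}\big[(s_1-s_3)^2+(s_2-s_4)^2\big].\tag{10}$$
To see this, sum the identity
$$W^2+(s_1-s_3)^2+(s_2-s_4)^2=\sum_{i\bmod4}(s_i+s_{i+1})^2$$
over the faces. Regrouped by vertices, the right side is the sum of $\sum_{i<j}(u_i-u_j)^2$, and expanding it gives (10). Each vertex term in (10) is nonnegative, since it is multilinear and nonnegative on $\{\pm1\}^3$.

Now complete the square in (8), putting
$$D_p=s-\frac{a\cos(F/2)\,W}{2(1+a\Gamma)}.$$
Since $|\Gamma|\le2\chi\le2\sqrt{12}$, we get
$$\mathcal G\le\frac{a^2(64-\Delta)}{4(1-2a\chi)}-(1-2a\chi)\sum_pD_p^2 .$$
Together with (9), this gives
$$\Delta+\frac{4(1-2a\chi)^2}{a^2}\sum_pD_p^2\le64(a^2+2a\chi).$$
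Using $\Delta\ge4\chi^2$, we obtain in turn
$$\chi\le32.5a\le0.26,\qquad\Delta\le0.28,\qquad|D_p|\le0.27a.\tag{11}$$

In particular $|\sin\theta_e|>0.96$ on every link. By (10) and (11), $s_i$ and $s_{i+2}$ have the same sign on each face, and at no vertex do $u_1,u_2,u_3$ all have the same sign. So the signs are those of (7) for some non-constant $\tau$.

Because $1-|\sin\theta|\le\cos^2\theta$, we have $3.93\le\sigma W\le4$ on active faces and $|W|\le0.07$ on inactive faces. The bound on $D_p$ first gives $|s|\le2.3a$ on all faces, so that $\cos(F/2)\ge0.999$. It then gives $\sigma s\ge1.6a$ on active faces and $|s|\le0.31a$ on inactive faces.

Write $\theta_e=\tau_\mu\pi/2+\delta_e$. We have shown that the configuration lies in the set $\mathcal D_\tau$ defined by
$$\|\delta\|_2\le0.27,\qquad3a\le\sigma F\le5a\ \text{ on active faces},\qquad|F|\le a\ \text{ on inactive faces}.$$
On this ball each $F$ is a linear function of $\delta$, so $\mathcal D_\tau$ is convex. By (9), it contains $\theta^\tau$.

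*Step 3: concavity.* Differentiate (8) twice along a vector $v$, at a point of $\mathcal D_\tau$. On a face put $V=\sum_iv_i$ and $\hat v_i=v_i-V/2$. Note that $\sum_i\hat v_i^2=\sum_iv_i^2$. We find
$$-G''=V^2\Big[\frac{\cos F}{2}+\frac{as}{4}\sum_i\sin\psi_i\Big]-aV\cos\frac F2\sum_i\hat v_i\cos\psi_i+as\sum_i\hat v_i^2\sin\psi_i .$$

The bracket exceeds $1/4$. Also $(\sum_i\cos^2\psi_i)^{1/2}\le0.27+|F|\le0.31$, so the middle term is at least $-V^2/4-0.1a^2\sum_iv_i^2$. Finally, $s\sin\psi_i\ge1.4a$ on an active face, and $s\sin\psi_i\ge-0.5a$ on an inactive face.

Each link lies in two faces, at least one of which is active. Therefore
$$-\mathcal G''\ge(1.3-0.6)\,a^2\|v\|_2^2 .$$
Thus $\theta^\tau$ is the only maximizer in $\mathcal D_\tau$. The six candidates have the same value of $\mathcal G$, so they are exactly the global maximizers, and (R1) holds.

The flux through the $(\mu,\nu)$ face at an even vertex is $2(\tau_\mu-\tau_\nu)\alpha$, with $3a\le4\alpha\le5a$. These numbers determine a non-constant $\tau$, which proves (R2). ∎

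### 3.4 Order of the Currents

We prove Theorem 2. A configuration is a ground state exactly when every cube has the form (7). Then $\tau_\mu(x)$ depends only on $x_\mu$, and the triple $(\tau_1(x_1),\tau_2(x_2),\tau_3(x_3))$ is never constant. Conversely, any three such functions define a ground state.

To avoid $(+,+,+)$, one of the three functions must be identically $-1$. To avoid $(-,-,-)$, another must be identically $+1$. The third is arbitrary. This gives six families of $2^L$ states, and only the six states with three constant functions are counted twice. The total is $6\cdot2^L-6$.

The current $j_e$ of Ref. [2] is the derivative of the $c_1$ and $c_3$ terms with respect to $\theta_e$. In a ground state $\partial E/\partial\theta_e=0$, so
$$j_e=-\sum_{p\ni e}\sin F_p,$$
with $p$ oriented along $e$. Each active plaquette contributes $-\tau_\mu\sin4\alpha$, and the others contribute zero. Hence $j_e\ne0$.

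At positive temperature, call a cube bad if its configuration is at distance more than $1/2$ from $\mathcal M$. By Lemma 1, $k$ given cubes are all bad with probability at most $\delta^k$, where $\delta=Ce^{-\kappa\beta}$.

Regard $\tau_\mu$ as an Ising spin on a plane $x_\mu=\text{const}$. If $\tau_\mu(x)\ne\tau_\mu(x+\nu)$ with $\nu\neq\mu$, the cube with lowest corner $x$ is bad. So a given contour of length $k$ occurs with probability at most $\delta^{k/2}$. If two spins of the plane differ, some contour surrounds one of them or winds around the torus. There are at most $Ck^23^k$ such contours of length $k$. For large $\beta$ we conclude that
$$P\big(\tau_\mu(x)\ne\tau_\mu(y)\big)\le Ce^{-\kappa\beta}\qquad\text{whenever }x_\mu=y_\mu .$$

For general $x,y$, consider the at most eight sites $z$ with $z_\mu\in\{x_\mu,y_\mu\}$ for all $\mu$. With probability at least $1-Ce^{-\kappa\beta}$, each $\tau(z)$ is non-constant and, among these sites, $\tau_\mu(z)$ depends only on $z_\mu$. On this event $\tau(x)$ and $\tau(y)$ differ in at most one component, since otherwise some choice of $z$ would make $\tau(z)$ constant. Thus $\tau(x)\cdot\tau(y)\ge1$ on this event, and Theorem 2 follows. ∎

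## 4. Recalling at Low Temperatures

In this section the couplings are arbitrary regular ones and $\beta$ is large. We prove Theorem 3 by constructing a function of $J$ that approximates $\bar S_yS_x$. Theorem 1(b) then follows from Lemma 2.

### 4.1 Labels

Fix $\eta>0$ such that the flux vectors of distinct minimizers are more than $2\eta$ apart. The *label* $\ell_b$ of a cube is the minimizer whose flux vector is within $\eta$ of the actual one. If there is none, put $\ell_b=*$. The field $\ell$ is a function of $J$. We may therefore condition on it, and we need not know which ground states are preferred at positive temperature.

Say that a cube *owns* the three links at its lowest corner, and let $b(e)$ be the owner of $e$. Let $\theta^0_e$ be the angle that $\ell_{b(e)}$ assigns to $e$, or zero if that label is $*$. Put
$$\xi_e=\theta_e-\theta^0_e\in(-\pi,\pi].$$
When a cube is close enough to $\mathcal M$, its label is the nearest minimizer. Hence $|\xi_e|\le Cd_{b(e)}/\sqrt\beta$ always. With $\|O\|_4=\langle|O|^4\rangle^{1/4}$, Lemma 1 gives
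$$\|\xi_e\|_4\le C\beta^{-1/2}.\tag{12}$$

### 4.2 Decay of Correlations

**Lemma 3.** *Let $O$ and $O'$ be real functions of $\ell$ and of the angles on nonempty sets of links $D$ and $D'$, respectively. For $\beta\ge\beta_0$,*
$$\big\langle|\operatorname{Cov}(O,O'\mid\ell)|\big\rangle\le C|D|\,e^{-\kappa\operatorname{dist}(D,D')}\,\|O\|_4\|O'\|_4 .$$

We first make a change of variables of finite range, after which typical links are almost independent. We then exchange two copies of the system on a cluster, as in disagreement percolation [12]. The clusters are built from bond variables of the Edwards–Sokal type [13].

*Proof. Step 1: change of variables.* Fix a label field $\ell$ of positive probability. Let $Q_b$ be the Hessian of $U_b$ at $\ell_b$, or the identity on the links of $b$ if $\ell_b=*$. The matrix $Q=\sum_bQ_b$ has range 1. Its spectrum lies in a compact subinterval of $(0,\infty)$ that is independent of $\ell$ and $L$.

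Truncating the binomial series about the upper end of this interval gives polynomials $A,B$ in $Q$, of degree $n$, with
$$\|A-Q^{-1/2}\|+\|B-Q^{1/2}\|\le C\rho^n,\qquad\rho<1 .$$
We shall choose $n$ large, depending only on the couplings, and then $\beta_0$ large. Put $R=9n$ and $\epsilon=\rho^{n/2}$.

Let $X=\sqrt\beta\,\xi$, whose components lie in $I=(-\pi\sqrt\beta,\pi\sqrt\beta]$. Given $\ell$, let $Y$ be an independent real Gaussian field on the links, with density proportional to $e^{-|AY|^2/2}$. Define successively
$$X_1=X+AY,\qquad Y_1=Y-BX_1,\qquad X_2=X_1+AY_1,\tag{13}$$
where the components of $X_1$ and $X_2$ are reduced to $I$ modulo $2\pi\sqrt\beta$. Each step is a bijection preserving Lebesgue measure. The map $(X,Y)\mapsto Z=(X_2,Y_1)$ and its inverse have range at most $3n$.

Let $\Lambda$ be the linear map given by (13) without the reductions. Both $\Lambda$ and $\Lambda^{-1}$ have norm at most $C$. If $A$ and $B$ were exactly $Q^{-1/2}$ and $Q^{1/2}$, we would have $\Lambda(X,Y)=(AY,-BX)$. Hence the matrix
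$$H=(\Lambda^{-1})^{\mathsf T}\operatorname{diag}(Q,A^2)\,\Lambda^{-1}$$
satisfies $\|H-1\|\le C\rho^n$. Its range is at most $8n$.

Define the local action and its quadratic approximation by
$$\Pi_b(X,Y)=\beta U_b(\theta^0+X/\sqrt\beta)+\tfrac12\sum_{b(e)=b}(AY)_e^2,$$
$$\Pi_b^0(X,Y)=\tfrac12X\cdot Q_bX+\tfrac12\sum_{b(e)=b}(AY)_e^2 .$$
Then $\sum_b\Pi^0_b(\Lambda^{-1}Z)=\frac12Z\cdot HZ$. So the conditional density of $Z$ is exactly proportional to $e^{-|Z|^2/2}\prod_bV_b(Z)$, where
$$V_b=\mathbf 1_b\,\exp\Big[\Pi_b^0(\Lambda^{-1}Z)-\Pi_b(X,Y)-\tfrac12\sum_{b(e)=b}Z_e\cdot\big((H-1)Z\big)_e\Big].$$
Here $(X,Y)$ is the true preimage of $Z$, and $\mathbf 1_b$ is the indicator that $b$ has the prescribed label. The factor $V_b$ depends only on the set $\mathcal N_b$ of links within distance $R$ of $b$.

*Step 2: small fields.* Suppose that
$$\ell_b\ne*,\qquad\theta^0|_b=\ell_b,\qquad|Z_e|\le n^3\ \text{ on }\mathcal N_b.\tag{14}$$
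For $\beta\ge\beta_0(n)$, no reduction occurs in computing $\Pi_b$ from $Z$, and $\mathbf 1_b=1$. By Taylor's formula, the first two terms in the exponent cancel up to $C(n)\beta^{-1/2}$. The third term is at most $Cn^8\rho^n$ in modulus. Taking $n$ large and then $\beta_0$ large, we make the sum of these errors at most $\epsilon/2$. In particular, (14) implies
$$|\log V_b|\le\epsilon.\tag{15}$$

*Step 3: exchange.* Let $Z$ and $\tilde Z$ be conditionally independent copies given $\ell$. Call $b$ *calm* if (14) holds for both. Take independent uniform variables $u_b\in[0,1]$. Call $b$ *closed* if it is calm and
$$u_b\le\frac{e^{-2\epsilon}}{V_b(Z)V_b(\tilde Z)},$$
and *open* otherwise. By (15), the right side lies in $[1-4\epsilon,1]$ for a calm cube.

In the joint density of $Z$, $\tilde Z$ and the set of open cubes, a closed cube contributes the factor $e^{-2\epsilon}\mathbf 1_{\text{calm}}$. An open cube contributes $V_b(Z)V_b(\tilde Z)-e^{-2\epsilon}\mathbf 1_{\text{calm}}$. The Gaussian factors and the closed factors are invariant under exchanging $Z_e$ and $\tilde Z_e$ on any set of links. An open factor is invariant if that set contains $\mathcal N_b$ or is disjoint from it.

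As functions of $Z$, the observables depend on the $3n$-neighbourhoods of $D$ and $D'$. Start from the first neighbourhood, and repeatedly add every $\mathcal N_b$, with $b$ open, that meets the current set. Let $\mathcal C$ be the event that the final set meets the second neighbourhood.

Outside $\mathcal C$, the exchange on the final set preserves the density, reverses the sign of $O-\tilde O$, and fixes $O'-\tilde O'$. Consequently
$$2\operatorname{Cov}(O,O'\mid\ell)=\big\langle(O-\tilde O)(O'-\tilde O')\,\mathbf 1_{\mathcal C}\,\big|\,\ell\big\rangle .$$
Hölder's inequality gives
$$\big\langle|\operatorname{Cov}(O,O'\mid\ell)|\big\rangle\le2\|O\|_4\|O'\|_4\,P(\mathcal C)^{1/2}.\tag{16}$$

*Step 4: open cubes are rare.* We now average over $\ell$, so that each copy of $\theta$ has the original Gibbs law. *Mark* a cube $b$ if one of the following five events occurs:

- $d_b>n$, or $\tilde d_b>n$;
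- $b$ owns a link with $|Y_e|>n$, or one with $|\tilde Y_e|>n$;
- $u_b>1-4\epsilon$.

Each of the five events occurs on $k$ given cubes with probability at most $(Ce^{-\kappa n})^k$. For the first two this is Lemma 1, and for the last it is clear. For the Gaussian fields, sum over the choices of links and signs, and use that a signed sum of $k$ components has conditional variance at most $\|A^{-2}\|k\le Ck$.

Among $k$ marked cubes, at least $k/5$ share the same event. So $k$ given cubes are all marked with probability at most $\delta_n^k$, where $\delta_n\le Ce^{-\kappa n}$ uniformly in $\beta$ and $L$.

Suppose that no cube within distance $2R$ of $b$ is marked. For large $\beta$, the labels of these cubes are their nearest minimizers. The labels agree on shared links, since $\mathcal V$ is finite. On the links owned by these cubes, $|X_e|,|Y_e|\le n$ in both copies. Then (13) involves no reduction on $\mathcal N_b$, and gives $|Z_e|,|\tilde Z_e|\le Cn^{5/2}\le n^3$ there. So $b$ is calm and closed. Thus every open cube is within $2R$ of a marked cube.

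Let $r=\operatorname{dist}(D,D')>2R$. On $\mathcal C$ there is a sequence of distinct marked cubes with steps at most $6R$, starting within $4R$ of $D$ and ending within $4R$ of $D'$. It has at least $k=\lceil(r-2R)/6R\rceil$ terms. Therefore
$$P(\mathcal C)\le|D|\,(CR^3\delta_n)^k .$$
Fix $n$ so large that also $CR^3\delta_n\le1/2$. The lemma follows from (16), using $P(\mathcal C)\le1$ when $r\le2R$. ∎

### 4.3 Vortices

The synapses determine the lattice curl $d\xi$ only modulo $2\pi$. Write
$$d\xi=f+2\pi w,\qquad f_p\in(-\pi,\pi],\qquad w_p\in\{0,\pm1,\pm2\}.$$
Then $f$ and the monopole charges $dw=-df/2\pi$ are functions of $J$, but $w$ need not be.

Let $w^*$ be the integer plaquette field of least $\ell^1$ norm with $dw^*=dw$. Ties are broken in a fixed lexicographic order. This field is a function of $J$. It is the minimum-weight decoder of the toric code, and the counting below adapts the argument of Ref. [14].

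**Lemma 4.** *For $\beta\ge\beta_0$ there are a real link field $\zeta\equiv\xi\pmod{2\pi}$, determined by $\theta$, and an event $\Omega$ with $P(\Omega^c)\le C/\beta$, such that*
$$d\zeta=f+2\pi w^*\quad\text{on }\Omega,\tag{17}$$
$$\big\langle|\operatorname{Cov}(\zeta_e,\zeta_{e'}\mid\ell)|\big\rangle\le\frac C\beta\,e^{-\kappa|e-e'|}.\tag{18}$$

*Proof. Step 1: islands.* Let $\Sigma$ be the support of $w$. A plaquette in $\Sigma$ has a link with $|\xi_e|\ge\pi/4$, and the owner of that link has $d_b\ge\kappa\sqrt\beta$. One cube accounts in this way for at most twelve plaquettes. By Lemma 1, $k$ given plaquettes all lie in $\Sigma$ with probability at most $e^{-\kappa\beta k}$.

View plaquettes as edges of the dual lattice. Call a simple closed dual path a *heavy circuit* if at least half of its edges lie in $\Sigma$. The connected components of the union of all heavy circuits are called *islands*.

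The integer circulation $w^*-w$ is a sum of oriented circuits, each of which agrees with it in sign on all its edges. Subtracting one of these circuits from $w^*$ lowers $|w^*_p|$ by one on its edges outside $\Sigma$. It raises $|w^*_p|$ by at most one on its other edges. By minimality, the circuit is heavy.

So $w^*-w$ is supported on the islands, and its restriction to each island $\mathcal I$ is a circulation. It follows that $w^*|_{\mathcal I}$ is the least field on $\mathcal I$, first in norm and then lexicographically, that differs from $w|_{\mathcal I}$ by a circulation in $\mathcal I$. In particular, it depends only on $\mathcal I$ and $w|_{\mathcal I}$, and $\|(w-w^*)|_{\mathcal I}\|_1\le4|\mathcal I|$.

*Step 2: islands are small.* Suppose that $p$ lies in an island of diameter at least $k\ge1$. Take a shortest chain of heavy circuits, each meeting the next, that starts through $p$ and reaches distance $k/2$ from it. Non-consecutive circuits of this chain are disjoint, so no edge is covered more than twice. Their union is thus a connected set of $j\ge k/2$ edges, at least a quarter of which lie in $\Sigma$.

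There are at most $C^j$ choices for the connected set and the subset. Hence this event has probability at most
$$\sum_{j\ge k/2}C^je^{-\kappa\beta j/4}\le e^{-\kappa'\beta k}.\tag{19}$$
Let $\Omega$ be the event that all islands have diameter less than $L/4$. Then $P(\Omega^c)\le3L^3e^{-\kappa\beta L}\le C/\beta$.

*Step 3: definition of $\zeta$.* An island of diameter less than $L/4$ lies in a contractible box. There, a circuit of length $j$ bounds an integer surface of at most $j^2$ dual squares inside its own bounding box. Dual squares correspond to links. So we can choose an integer link field $m_{\mathcal I}$, supported within distance $\operatorname{diam}\mathcal I$ of $\mathcal I$, with
$$dm_{\mathcal I}=(w-w^*)|_{\mathcal I},\qquad\|m_{\mathcal I}\|_\infty\le16|\mathcal I|^2 .$$
We make this choice by a fixed rule that depends only on $\mathcal I$ and $w|_{\mathcal I}$. Let $m$ be the sum of these fields, and put $\zeta=\xi-2\pi m$. Then (17) holds.

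*Step 4: locality.* Let $r_e$ be the largest diameter of an island with $\operatorname{dist}(e,\mathcal I)\le\operatorname{diam}\mathcal I$, or zero if there is none. By (19), $P(r_e\ge k)\le e^{-\kappa\beta k}$ for $k\ge1$. Only these islands contribute to $m_e$, and they lie within $2r_e$ of $e$. Hence $|m_e|\le Cr_e^6$.

For $s\ge1$, define $m_e^{(s)}$ by the same construction, after setting $w$ to zero at distances greater than $s$ from $e$. Every new island is contained in an old one, so also $|m_e^{(s)}|\le Cr_e^6$. If $2r_e\le s$, the islands that can contribute at $e$ and the values of $w$ on them are unchanged, so $m_e^{(s)}=m_e$. With (12), the variable $\zeta^{(s)}_e=\xi_e-2\pi m_e^{(s)}$ therefore satisfies
$$\|\zeta_e\|_4+\|\zeta_e^{(s)}\|_4\le C\beta^{-1/2},\qquad\|\zeta_e-\zeta_e^{(s)}\|_4\le Ce^{-\kappa\beta s}.$$
It depends only on $\ell$ and on the angles within $s+1$ of $e$.

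For $|e-e'|\ge8$, take $s=|e-e'|/4$ and apply Lemma 3 to $\zeta_e^{(s)}$ and $\zeta_{e'}^{(s)}$. The left side of (18) is then at most
$$Cs^3e^{-\kappa s}/\beta+Ce^{-\kappa\beta s},$$
which gives (18). For $|e-e'|<8$, the Cauchy–Schwarz inequality suffices. ∎

### 4.4 Reconstruction of the Pattern

We prove Theorem 3 by averaging over paths, as is done for independent noise in Ref. [5].

Choose a box of side $L/2$ containing $x$ and $y$. Join $x$ to a uniformly random site of the box, and that site to $y$, by monotone lattice paths that stay within a bounded distance of the straight segments. Let $k_e$ be the mean signed number of passages through $e$. This is a unit flow from $x$ to $y$. Counting the sites in a cone gives
$$|k_e|\le C(1+|e-x|)^{-2}+C(1+|e-y|)^{-2},$$
so $\sum_ek_e^2\le C$ in three dimensions. By (18),
$$\big\langle\operatorname{Var}(k\cdot\zeta\mid\ell)\big\rangle\le C/\beta.\tag{20}$$

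Fix one path $\gamma$ from $x$ to $y$ in the box, and let $J_\gamma$ be the product of the synapses along it. Since the box is contractible, $\gamma-k$ is the boundary of a real plaquette field $\omega$. Thus
$$\bar S_yJ_\gamma S_x=e^{i\gamma\cdot\theta}=\exp\big[i(\gamma\cdot\theta^0+\omega\cdot d\zeta+k\cdot\zeta)\big].$$
Define a function of $J$ alone by
$$\Phi(J)=\bar J_\gamma\exp\big[i\big(\gamma\cdot\theta^0+\omega\cdot(f+2\pi w^*)+\langle k\cdot\zeta\mid\ell\rangle\big)\big].$$
On $\Omega$, Eq. (17) gives
$$\bar\Phi\,\bar S_yS_x=\exp\big[i\big(k\cdot\zeta-\langle k\cdot\zeta\mid\ell\rangle\big)\big].$$
Using $\cos t\ge1-t^2/2$ and (20), we obtain
$$q(x,y)^{1/2}\ge\operatorname{Re}\langle\bar\Phi\,\bar S_yS_x\rangle\ge1-\tfrac12\big\langle\operatorname{Var}(k\cdot\zeta\mid\ell)\big\rangle-2P(\Omega^c)\ge1-C/\beta .$$
This is the lower bound.

For the upper bound, condition on $J$ and on all neurons except $S_x$. The density of $S_x$ is then proportional to $e^{\operatorname{Re}(\bar zS_x)}$, with $|z|\le6\beta(|c_1|+4|c_3|)$. The modulus of its mean is the ratio of modified Bessel functions $I_1(|z|)/I_0(|z|)$, which is at most $1-\kappa/\beta$. Theorems 3 and 1(b) are proved. ∎

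### 4.5 Imperfect Balance

Start from couplings satisfying (3), and replace $c_1$ by $c_1+\lambda$. We show that Theorem 1 remains true when $|\beta\lambda|\le\epsilon_0$, for some $\epsilon_0\in(0,10^{-4}]$ depending only on the original couplings. In particular, the reversal occurs on an open set of $(\beta c_1,\beta c_2,\beta c_3)$.

The change multiplies the weight of each cube by a function of its angles that lies between $e^{-3\epsilon_0}$ and $e^{3\epsilon_0}$. Reflection positivity is preserved, and every $z(\mathcal A)$ grows by at most a factor $e^{6\epsilon_0}$.

In the U(1) model, keep $\mathcal M$, the labels and $Q$ of the balanced couplings. Lemma 1 holds with a larger $C$, uniformly for $\epsilon_0\le10^{-4}$, and we fix $n$ accordingly. Absorb the new factor into $V_b$. Then (15) still holds if $3\epsilon_0\le\epsilon/2$. The rest of the proof is unchanged.

In the Z(2) model, case (I) has $|K_e|\le8/41+10^{-4}$, and the sum over paths is at most $51(0.98)^D$.

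In case (II), links outside frustrated plaquettes have $|K_e|\le\epsilon_0$. A ferromagnetic Ising correlation is at most the connection probability in independent percolation with parameters $1-e^{-2|K_e|}$ [13]. So we open every link independently with probability $2\epsilon_0$, and call a cube bad also when it owns such a link. This replaces $\delta$ by $e^{6\epsilon_0}\delta+6\epsilon_0<0.038$, and $26\times0.038<0.99$. ∎

## 5. Discussion

We have compared the two gauged networks at the balanced couplings (3). Table 1 summarizes the outcome.

| model | flux in the ground states | recalling |
|---|---|---|
| Z(2) | none | at no temperature |
| U(1) | $\pm4\alpha$ on two thirds of the plaquettes | at all sufficiently low temperatures |

Table 1. The two networks under assumption (3).

Thus the weakening of recall by the passage from Z(2) to U(1) is not a general property of the model. The trial energy of Ref. [2] is uniform and has real parameters, so it cannot represent the states (7). That paper pointed to the existence of a current as a distinctive feature of the U(1) model. At the couplings (3) this current appears spontaneously, and its flux is what couples the neurons.

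The flux has a second role. It tells an observer of the synapses which of the many ground states is present in each cube. This is the content of (R2), and it is why the degeneracy $6\cdot2^L-6$ does no harm to the memory.

All our statements concern equilibrium, with the synapses frozen during recalling. We close with some problems that remain open.

- The times needed for learning and recalling under the Metropolis or Langevin rules of Ref. [2].
- The true range of $|c_3|/c_2$ in Theorem 1. The constant $1/125$ has not been optimized.
- The highest temperature at which the balanced U(1) network recalls. The energy gain (9) suggests the scale $c_3^2/c_2$, but our proof does not reach it.
- The stackings of current layers that are selected by thermal fluctuations.
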